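# Γ-limits of equilibrium problems: compactness and a sharp dimensional threshold for the recovery of equilibria

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J45, 91A10, 35B27, 49J40, 47J20.

*Key words and phrases.* Equilibrium problems, Nash games, quasi-variational inequalities, Γ-convergence, homogenization.

## Abstract

Sequences of equilibrium problems for $m$ unknown functions on a domain in $\mathbb R^d$, $d\ge2$, are studied. They are given by integral functionals with uniform $p$-growth, coercivity and continuity bounds. The feedback acts through the gradient, and no monotonicity is assumed. Every such sequence is shown to have a subsequence with a canonical Γ-limit, which is again an integral functional. If $m<d$ and the control splits into blocks that are scalar or enter convexly, then the equilibria of this limit are exactly the weak limits of approximate equilibria. This persists under convex, weakly continuous perturbations and under constraints of obstacle type. The condition $m<d$ is optimal. For $p=2$ and every $m\ge d$, a smooth convex $m$-player game is constructed for which no functional at all has these weak limits as its equilibria for all loads.

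## 1 Introduction

Minimization problems, Nash games and quasi-variational inequalities (abbr.: QVIs) can all be written in terms of one functional $\mathcal E(v,u)$ of a *control* $v$ and a *feedback* $u$. An equilibrium is a point $u$ that minimizes $\mathcal E(\cdot,u)$. Hintermüller and Stengl [HS21] call $\mathcal E$ a weak Γ-limit of $(\mathcal E_n)$ if every sequence $u^n\rightharpoonup u$ has two properties:

(i) $\mathcal E(u,u)\le\liminf_n\mathcal E_n(u^n,u^n)$.

(ii) For every $v$ there are $v^n\rightharpoonup v$ with $\limsup_n\mathcal E_n(v^n,u^n)\le\mathcal E(v,u)$.

They prove that accumulation points of equilibria are then equilibria of $\mathcal E$.

In optimization, Γ-convergence owes its role to two further facts. Sequences of integral functionals always have convergent subsequences with integral limits. Moreover, the limit is *exact*: each of its minimizers is a limit of approximate minimizers. The above definition provides neither. A limit stays a limit when it is raised off the diagonal, and it may thereby acquire arbitrary equilibria.

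This article addresses both questions for functionals

$$\mathcal E_n(v,u)=\int_\Omega f_n(x,\nabla v,\nabla u)\,dx,\qquad u,v\in W_0^{1,p}(\Omega;\mathbb R^m),\quad \Omega\subset\mathbb R^d,\quad d\ge2,$$

under the uniform growth, coercivity and continuity bounds of Definition 1.

- **Compactness** (Theorem 6). A subsequence has a canonical limit, which is an integral functional of the same type. Neither convexity nor monotonicity is needed.
- **Exactness for $m<d$** (Theorem 9). Assume that the control splits into blocks that are scalar or enter convexly. If $m<d$, the equilibria of the limit are exactly the weak limits of approximate equilibria.
- **Impossibility for $m\ge d$** (Theorem 13). For $p=2$, exactness fails for a single smooth convex game, and no other choice of limit functional restores it for all loads.

Within the class of games with scalar strategies and $p=2$, an exact limit theory therefore exists if and only if there are fewer players than space dimensions.

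For monotone operators, compactness is known from G-convergence [CDD90], and a variational approach to homogenization is given in [GMZ10]. For bifunctions, the closest notions are De Giorgi's multiple Γ-limits [DG77] and lopsided convergence [AW83], [JW09], [RW19]; see [GP09] for games. In [JW09] and [RW19], one feedback sequence is required to serve all controls at once. This is a hypothesis there, and our counterexample shows that it cannot in general be obtained by passing to a subsequence.

Γ-limits of functionals of a gradient and a field with prescribed divergence are treated in [BFL00] and [ADZ14]. For $p=2$ and convex controls, these results can be applied to conjugate integrands to describe limits in terms of fluxes. They do not decide whether the outcome is an equilibrium problem.

Our positive result combines purification in the spirit of [Sch73] with the fact that any two $m\times d$ matrices can be layered without creating divergence if $m<d$ (cf. [FM99]). The counterexample uses the rigidity of solenoidal fields with two values (cf. [GN04]).

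The article proceeds as follows. Section 2 fixes the class of problems. Section 3 contains the compactness theorem. In Section 4 we prove exactness, apply it to non-monotone systems and periodic homogenization, and give the counterexample.

## 2 Equilibrium Problems

Let $d\ge2$, $m\ge1$ and $1<p<\infty$, and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We write $\mathbb M=\mathbb R^{m\times d}$, $W=W^{1,p}(\Omega;\mathbb R^m)$ and $U=W_0^{1,p}(\Omega;\mathbb R^m)$, with $\|v\|_U=\|\nabla v\|_p$.

**Definition 1** (Integrands)**.** Let $0<\alpha\le\beta$ and $\kappa:(0,1]\to(0,\infty)$. The class $\mathcal F(\alpha,\beta,\kappa)$ consists of the Carathéodory functions $f:\Omega\times\mathbb M\times\mathbb M\to\mathbb R$ such that, for a.e. $x$, all $z=(\eta,\xi)$ and $z'$ in $\mathbb M\times\mathbb M$ and all $\varepsilon\in(0,1]$,

(F1) $\alpha|\eta|^p-\beta(1+|\xi|^p)\le f(x,\eta,\xi)\le\beta(1+|\eta|^p)-\alpha|\xi|^p$,

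(F2) $|f(x,z+z')-f(x,z)|\le\varepsilon(1+|z|^p)+\kappa(\varepsilon)|z'|^p$,

(F3) $f(x,\xi,\xi)\le0$.

We call $f$ *block convex* if the rows of $\eta$ can be grouped into blocks such that $f$ is a sum with one term for each block. Each term depends on $\eta$ only through its block, and it is convex in that block unless the block is a single row. For a sequence, the blocks do not depend on $n$.

To $f$ we associate

$$\mathcal E(v,u)=\int_\Omega f(x,\nabla v,\nabla u)\,dx .$$

Lower order terms $\mathcal P:U\times U\to\mathbb R$ and constraints $C:U\rightrightarrows U$ are admitted under the following assumptions.

(A1) $\mathcal P$ is weakly sequentially continuous and convex in its first argument. Moreover, $\mathcal P(u,u)=0$ and $\mathcal P(0,u)\le\frac\alpha2\|u\|_U^p+c_0$ for some constant $c_0$.

(A2) $C$ has convex values containing $0$ and a weakly sequentially closed graph. If $u^n\rightharpoonup u$ and $v\in C(u)$, there are $w^n\in C(u^n)$ with $w^n\to v$. If $v\in C(u)$ and $w\in U$ satisfy $w\le v$ componentwise, then $w\in C(u)$.

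The basic case is a *load* $\ell\in U^*$, meaning $\mathcal P(v,u)=-\langle\ell,v-u\rangle$ and $C\equiv U$.

**Definition 2** (Equilibria)**.** The *value function* is

$$V(u)=-\inf_{v\in C(u)}\big(\mathcal E(v,u)+\mathcal P(v,u)\big).$$

A point $u$ is an *equilibrium* if $u\in C(u)$ and $V(u)\le0$. Given $(\mathcal E_n)$ with value functions $V_n$, we call $(u^n)$ a sequence of *approximate equilibria* if

$$\operatorname{dist}(u^n,C(u^n))\to0\qquad\text{and}\qquad\limsup_nV_n(u^n)\le0 .$$

By (F3), $u$ is an equilibrium if and only if $\mathcal E(u,u)=0$ and $u$ minimizes $\mathcal E(\cdot,u)+\mathcal P(\cdot,u)$ over $C(u)$. In the examples below $f$ vanishes on the diagonal, so this is the notion of [HS21]. The inequality in (F3) is allowed because it is what passes to the limit.

### 2.1 Nash Equilibrium Problems

Let player $i$ choose a block $u_i$ of components at the cost $\mathcal J_i(u)=\int_\Omega j_i(x,\nabla u)\,dx$. The Nikaido–Isoda construction [NI55] gives

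$$f(x,\eta,\xi)=\sum_i\big(j_i(x,\eta_i,\xi_{-i})-j_i(x,\xi)\big).$$

This integrand satisfies Definition 1 if, for instance, for some $c,L>0$ and $q<p$,

$$c|\xi_i|^p-L(1+|\xi|^q)\le j_i(x,\xi)\le L(1+|\xi_i|^p+|\xi|^q),$$
$$|j_i(x,\xi)-j_i(x,\xi')|\le L(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|.$$

It is block convex if every player has either a scalar strategy or an integrand that is convex in the player's own gradient. Without constraints, approximate equilibria are $\varepsilon_n$-Nash equilibria with $\varepsilon_n\to0$.

### 2.2 Partial Differential Equations

Let $a:\Omega\times\mathbb M\to\mathbb M$ be a Carathéodory map such that, for some $c,L>0$ and $0<\delta\le\min\{1,p-1\}$,

$$\begin{gathered}a(x,\xi)\cdot\xi\ge c|\xi|^p-L,\qquad|a(x,\xi)|\le L(1+|\xi|^{p-1}),\\ |a(x,\xi)-a(x,\xi')|\le L(1+|\xi|+|\xi'|)^{p-1-\delta}|\xi-\xi'|^\delta .\end{gathered}\tag{1}$$

For small $\lambda>0$, the integrand

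$$f(x,\eta,\xi)=a(x,\xi)\cdot(\eta-\xi)+\lambda|\eta-\xi|^p\tag{2}$$

satisfies Definition 1 and is convex in $\eta$. For a load $\ell$, the value $V(u)$ is a constant multiple of $\|\ell+\operatorname{div}a(x,\nabla u)\|_{U^*}^{p'}$.

### 2.3 Quasi-Variational Inequalities

Assumption (A2) holds for $C(u)=\{v\in U:v\le\Phi(u)\}$ if $\Phi:U\to W$ is non-negative and completely continuous. Indeed, one may take $w^n=\min\{v,\Phi(u^n)\}$. This covers QVIs and generalized Nash games of obstacle type.

## 3 Γ-Convergence of Equilibrium Problems

First, we single out one limit.

**Definition 3** (Sharp Γ-convergence)**.** The sequence $(\mathcal E_n)$ *converges sharply* to $\mathcal E:U\times U\to\mathbb R$ if the following holds for all $u,v\in U$.

(i) For every $u^n\rightharpoonup u$ there are $v^n\rightharpoonup v$ with $\limsup_n\mathcal E_n(v^n,u^n)\le\mathcal E(v,u)$.

(ii) For every $\varepsilon>0$ there are $u^n\rightharpoonup u$ such that $\liminf_n\mathcal E_n(v^n,u^n)\ge\mathcal E(v,u)-\varepsilon$ for all $v^n\rightharpoonup v$.

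A sharp limit is unique and is shared by all subsequences. If the $\mathcal E_n$ vanish on the diagonal, then (ii) with $v^n=u^n$ gives $\mathcal E(u,u)\le0$. So $\mathcal E$ is a weak Γ-limit in the sense of [HS21], and by (ii) it is the smallest one.

Whether their limits preserve convexity or quasi-convexity in the control is left open in [HS21]. The sharp limit preserves both. To see this, apply (ii) at a convex combination of two controls, and then apply (i) at each of them.

### 3.1 Integrands Generated by the Feedback

We call a weakly convergent sequence $(u^n)$ in $W$ *tame* if $(|\nabla u^n|^p)$ is equi-integrable. Given a tame sequence $u^n\rightharpoonup u$ and a measurable set $A\subset\Omega$, let $\zeta_n\in C_c^\infty(\Omega;[0,1])$ tend to $1_A$ in measure so slowly that $\|\nabla\zeta_n\|_\infty\|u^n-u\|_p\to0$. Then

$$\nabla\big(\zeta_n(u^n-u)\big)-1_A\nabla(u^n-u)\to0\quad\text{in }L^p.\tag{3}$$

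We also use the *decomposition lemma* [FMP98, Lemma 1.2]. If $u^n\rightharpoonup u$ in $W$, then along a subsequence there is a tame $\tilde u^n\rightharpoonup u$ with $|\{\nabla\tilde u^n\ne\nabla u^n\}|\to0$. After a cut-off near $\partial\Omega$ we may assume $\tilde u^n-u\in U$.

Let $X$ be the set $W$ with the $L^p$-metric. Let $\mathcal A$ consist of $\Omega$ and all balls in $\Omega$ with rational centre and radius. For integrands $g_n(x,\eta)$ and $g(x,\eta)$ we write $g_n\to g$ if, for every $A\in\mathcal A$, the functionals $\int_Ag_n(x,\nabla v)\,dx$ Γ-converge on $X$ to $\int_Ag(x,\nabla v)\,dx$ in the classical sense [DM93]. Below, "quasiconvex" is meant in Morrey's sense.

**Lemma 4** (Classical compactness)**.** *Let $g_n$ be Carathéodory integrands with*
$$\alpha|\eta|^p-\gamma_n(x)\le g_n(x,\eta)\le\beta(1+|\eta|^p),$$
*where $(\gamma_n)$ is equi-integrable. Then $g_n\to g$ along a subsequence, where $g$ is Carathéodory and quasiconvex in $\eta$. Moreover, $g_n\to g$ implies the following.*

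*(i) If $v^n\rightharpoonup v$ in $W$ and $A$ is measurable, then $\liminf_n\int_Ag_n(x,\nabla v^n)\ge\int_Ag(x,\nabla v)$.*

*(ii) For $v\in W$ there is, along a subsequence, a tame $v^n\rightharpoonup v$ with $v^n-v\in U$ and $g_n(\cdot,\nabla v^n)\rightharpoonup g(\cdot,\nabla v)$ in $L^1$.*

*Proof.* For uniformly bounded $\gamma_n$, the first assertion is the classical compactness theorem [BD98, Chapter 12]. In general we apply that theorem to $g_n^M=\max\{g_n,\alpha|\eta|^p-M\}$, $M\in\mathbb N$, along a diagonal subsequence on which $\gamma_n\rightharpoonup\gamma$ in $L^1$. The limits $g^M$ decrease in $M$ and are bounded below by $\alpha|\eta|^p-\gamma$. Since $0\le g_n^M-g_n\le(\gamma_n-M)_+$, we obtain $g_n\to g:=\inf_Mg^M$.

For (i), pass to a subsequence realizing the lower limit, and let $\tilde v^n$ be given by the decomposition lemma. We may assume $g_n(\cdot,\nabla\tilde v^n)\rightharpoonup\chi$ in $L^1$. The liminf inequality on balls gives $\chi\ge g(\cdot,\nabla v)$. Using $g_n\ge-\gamma_n$ on $\{\nabla\tilde v^n\ne\nabla v^n\}$, we get $\liminf_n\int_Ag_n(x,\nabla v^n)\ge\int_A\chi$. This proves (i).

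If $(v^n)$ is a recovery sequence on $\Omega$, the same argument gives $\int_\Omega\chi\le\int_\Omega g(x,\nabla v)$. Hence $\chi=g(\cdot,\nabla v)$, and $(\tilde v^n)$ satisfies (ii). □

Now fix $(f_n)\subset\mathcal F(\alpha,\beta,\kappa)$. A tame sequence $u^n\rightharpoonup u$, possibly defined only along a subsequence of indices, *generates* $g$ if $f_n(x,\eta,\nabla u^n(x))\to g$. Let $\mathcal G(u)$ be the set of all integrands generated in this way. By Lemma 4, every tame sequence has a subsequence that generates some integrand. From now on, $c$ denotes constants depending only on $\alpha,\beta,p,m,d$.

**Lemma 5.** *Let $u^n\rightharpoonup u$ generate $g$, and let $\rho$ be a weak $L^1$-accumulation point of $(|\nabla u^n|^p)$.*

*(i) We have $\rho\ge|\nabla u|^p$, $g(\cdot,\nabla u)\le0$ and*
$$\alpha|\eta|^p-\beta(1+\rho)\le g(\cdot,\eta)\le\beta(1+|\eta|^p)-\alpha\rho.\tag{4}$$

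*(ii) Let $(\hat u^n)$ generate $\hat g$ along the same indices, and let $\nabla\hat u^n-\nabla u^n\to z$ in $L^p(A)$. Then, on $A$,*
$$g(\cdot,\eta)\le\hat g(\cdot,\eta)+c\varepsilon(1+|\eta|^p+\rho)+(\kappa(\varepsilon)+c)|z|^p\tag{5}$$
*for every $\varepsilon\in(0,1]$. In particular, $g=\hat g$ on $A$ if $z=0$.*

*(iii) After passing once to a subsequence of $(f_n)$, the following holds for all $u\in W$. Every element of $\mathcal G(u)$ is generated along all indices by a sequence in $u+U$. If $g_1,g_2\in\mathcal G(u)$ and $A$ is measurable, then $1_Ag_1+1_{\Omega\setminus A}g_2\in\mathcal G(u)$.*

*Proof.* (i) The bound on $\rho$ is weak lower semicontinuity. Lemma 4(i) with $v^n=u^n$ gives $g(\cdot,\nabla u)\le0$, and with $v^n=\eta x$ it gives the upper bound in (4). Lemma 4(ii) with $v=\eta x$ gives the lower bound.

(ii) Take $v^n\rightharpoonup\eta x$ as in Lemma 4(ii) for $\hat g$, and put $z^n=\nabla\hat u^n-\nabla u^n$ and $\chi_n=f_n(x,\nabla v^n,\nabla\hat u^n)$. Conditions (F2) and (F1) give

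$$f_n(x,\nabla v^n,\nabla u^n)\le\chi_n+c\varepsilon(1+|\nabla v^n|^p+|\nabla u^n|^p)+\kappa(\varepsilon)|z^n|^p,$$
$$\alpha|\nabla v^n|^p\le\chi_n+c(1+|\nabla u^n|^p+|z^n|^p).$$

Moreover, $\chi_n\rightharpoonup\hat g(\cdot,\eta)\le\beta(1+|\eta|^p)$. Integrating over arbitrary measurable subsets of $A$ and using Lemma 4(i) yields (5). If $z=0$, let $\varepsilon\to0$ and exchange the two sequences.

(iii) Let $\mathcal O$ be a countable base of non-empty open sets of $X$. For $w\in W$, let $I_n(w)\in\mathbb R^{\mathbb N}$ be the list of the numbers

$$\int_\Omega(|\nabla w|^p-k)_+\quad(k\in\mathbb N_0),\qquad\inf_{v\in O}\int_Af_n(x,\nabla v,\nabla w)\quad(O\in\mathcal O,\ A\in\mathcal A).$$

The graphs of the maps $I_n$ lie in the separable metric space $X\times\mathbb R^{\mathbb N}$. By Kuratowski's compactness theorem [Kur66, §29], we can pass to a subsequence along which the upper and lower limits of these sets coincide.

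Let $u^{n_k}\rightharpoonup u$ generate $g$. Each coordinate of $I_{n_k}(u^{n_k})$ is bounded, so we may assume $I_{n_k}(u^{n_k})\to y$. Hence there is a full sequence $w^n\to u$ in $X$ with $I_n(w^n)\to y$. The first group of coordinates shows that $(w^n)$ is tame. The second group determines the lower and upper Γ-limits on each $A\in\mathcal A$. Thus $(w^n)$ generates $g$.

Finally, let $(u_1^n)$ and $(u_2^n)$ generate $g_1$ and $g_2$ along all indices. Choose $\zeta_n$ and $\zeta_n'$ as in (3) for $A$ and $\Omega\setminus A$. Then

$$u+\zeta_n(u_1^n-u)+\zeta_n'(u_2^n-u)$$

is a tame sequence in $u+U$. By (ii), the only integrand that its subsequences can generate is $1_Ag_1+1_{\Omega\setminus A}g_2$. By the Urysohn property of classical Γ-convergence, the whole sequence generates it. The case $A=\Omega$ gives the claim about $u+U$. □

### 3.2 Compactness

The limit integrand is the upper envelope of the generated integrands.

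**Theorem 6** (Compactness and integral representation)**.** *Every sequence $(f_n)\subset\mathcal F(\alpha,\beta,\kappa)$ has a subsequence along which $(\mathcal E_n)$ converges sharply to the functional $\mathcal E$ of some $f\in\mathcal F(\alpha,\beta,\kappa')$. The integrand $f$ is quasiconvex in $\eta$. If the $f_n$ are block convex, then $f$ is convex in $\eta$.*

*Proof.* We work along the subsequence of Lemma 5(iii).

*Step 1: The envelope.* For $u\in W$, choose countably many $g_k\in\mathcal G(u)$ such that, for every rational $\eta$,
$$F_u(x,\eta):=\sup_kg_k(x,\eta)$$
is the essential supremum of $\{g(\cdot,\eta):g\in\mathcal G(u)\}$. The function $F_u(x,\cdot)$ is finite and quasiconvex, hence continuous. Therefore $g\le F_u$ for all $g\in\mathcal G(u)$.

The constant sequence $u^n=u$ generates, along a subsequence, an element with $\rho=|\nabla u|^p$. So Lemma 5(i) gives $F_u(\cdot,\nabla u)\le0$ and

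$$\alpha|\eta|^p-\beta(1+|\nabla u|^p)\le F_u(\cdot,\eta)\le\beta(1+|\eta|^p)-\alpha|\nabla u|^p.\tag{6}$$

*Step 2: Dependence on $u$.* Let $\hat u\in W$, and let $(u^n)$ generate $g_k$. A subsequence of $u^n+\hat u-u$ generates some $\hat g\le F_{\hat u}$. In (5) we insert the bound $\alpha\rho\le\beta(1+|\eta|^p)-g_k$ from (4) and obtain

$$(1+c\varepsilon)g_k\le F_{\hat u}+c\varepsilon(1+|\eta|^p)+(\kappa(\varepsilon)+c)|\nabla\hat u-\nabla u|^p.$$

Taking the supremum over $k$ and using (6) gives

$$F_u\le F_{\hat u}+c\varepsilon(1+|\eta|^p+|\nabla u|^p)+(\kappa(\varepsilon)+c)|\nabla\hat u-\nabla u|^p.\tag{7}$$

For rational $\xi$, set $f(x,\eta,\xi)=F_{\xi x}(x,\eta)$. By (7), for a.e. $x$ this function is locally uniformly continuous in $\xi$, and we extend it to all $\xi$. Comparing $u$ with the maps $\xi x$ by means of (7), in both directions, shows that

$$F_u(x,\eta)=f(x,\eta,\nabla u(x)).\tag{8}$$

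Step 1 gives (F1) and (F3), and (7) gives (F2) in the variable $\xi$. In the variable $\eta$, (F2) follows from the local Lipschitz estimate for separately convex functions with the growth (F1).

*Step 3: Condition (ii) of Definition 3.* Let $u,v\in U$. By Lemma 5(iii), for each $K$ there is $g\in\mathcal G(u)$ with $g(\cdot,\nabla v)=\max_{k\le K}g_k(\cdot,\nabla v)$. By (8) and monotone convergence, $\int_\Omega g(x,\nabla v)\ge\mathcal E(v,u)-\varepsilon$ for large $K$. By Lemma 4(i), a sequence in $U$ that generates $g$ has the required property.

*Step 4: Condition (i) of Definition 3.* Let $u^n\rightharpoonup u$ in $U$ and $v\in U$. Within any subsequence, the decomposition lemma and Lemma 4 provide a further subsequence, a tame $\tilde u^n$ generating some $g\le F_u$, and a tame $v^n\rightharpoonup v$ in $U$ with $\mathcal E_n(v^n,\tilde u^n)\to\int_\Omega g(x,\nabla v)$. By (F1),

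$$\mathcal E_n(v^n,u^n)\le\mathcal E_n(v^n,\tilde u^n)+\beta\int_{\{\nabla\tilde u^n\ne\nabla u^n\}}\big(2+|\nabla v^n|^p+|\nabla\tilde u^n|^p\big).$$

The last integral tends to zero. Thus, along this subsequence,

$$v^n\rightharpoonup v\ \text{ is tame}\qquad\text{and}\qquad\limsup_n\mathcal E_n(v^n,u^n)\le\mathcal E(v,u).\tag{9}$$

As the first subsequence was arbitrary, the upper Γ-limit of $\mathcal E_n(\cdot,u^n)$ on $(U,\|\cdot\|_p)$ at $v$ is at most $\mathcal E(v,u)$. A sequence attaining it is bounded in $U$ by (F1), so it converges weakly.

*Step 5: Convexity.* Let the $f_n$ be block convex with $N$ blocks. Let $(u^n)$ generate $g$, and put $h_n(x,\eta)=f_n(x,\eta,\nabla u^n(x))$. If $\eta^{(i)}$ denotes $\eta$ with all blocks except the $i$-th replaced by zero, then

$$h_n(x,\eta)=\sum_ih_n(x,\eta^{(i)})-(N-1)h_n(x,0).$$

Along a subsequence, each term of the sum converges by Lemma 4 as an integrand of its own block, and $h_n(\cdot,0)$ converges weakly in $L^1$. The variables are decoupled, so $g$ is the corresponding sum of limits. Each limit is convex in its block. Indeed, it is either a Γ-limit of convex integrands or a quasiconvex function of a single row. Hence every $g\in\mathcal G(u)$ is convex in $\eta$, and so is $f$. □

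## 4 Convergence of Equilibria

In the sharp limit, the feedback may choose a different oscillation against each control. An approximate equilibrium, however, has to withstand all controls with a single oscillation. Exactness is therefore a minimax statement. We prepare it with two observations.

**Lemma 7.** *(i) Assume (A2). If $u^n\rightharpoonup u$ in $U$, and $v^n\rightharpoonup v\in C(u)$ is a tame sequence in $U$, then $\operatorname{dist}(v^n,C(u^n))\to0$.*

*(ii) Let $s:\mathbb R\to\mathbb R$ be bounded, measurable and periodic with mean zero. Let $\tau\in\mathbb M$ and $\nu\in\mathbb R^d\setminus\{0\}$ satisfy $\tau\nu=0$, and put $s_l(x)=s(l\,\nu\cdot x)$. Then $\operatorname{div}(1_As_l\tau)\to0$ in $U^*$ as $l\to\infty$, for every measurable $A\subset\Omega$.*

*Proof.* (i) Take $w^n\in C(u^n)$ with $w^n\to v$, and take $y\in U$ with positive components. For $\delta>0$, the function $w^n+\min\{v^n-v-\delta y,0\}$ lies in $C(u^n)$. It differs from $v^n$ by
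$$(w^n-v)-\delta y-(v^n-v-\delta y)_+.$$
The last term vanishes outside sets whose measure tends to zero, so it tends to zero in $U$ by tameness. Now let $\delta\to0$.

(ii) For $\zeta\in C_c^\infty(\Omega)$ we have $\operatorname{div}(\zeta s_l\tau)=s_l\,\tau\nabla\zeta\rightharpoonup0$ in $L^{p'}$, and $L^{p'}$ embeds compactly into $U^*$. It remains to approximate $1_A$ by $\zeta$ in $L^{p'}$. □

The dimension enters through the next lemma.

**Lemma 8** (Minimax)**.** *Let $m<d$, let the $f_n$ be block convex, and assume (A1) and (A2). Consider the subsequence and the limit of Theorem 6. For $u\in U$ and $\varepsilon\in(0,1)$ there is $g\in\mathcal G(u)$ such that*

$$\int_\Omega g(x,\nabla v)\,dx+\mathcal P(v,u)\ge-V(u)-\varepsilon\qquad\text{for all }v\in C(u).\tag{10}$$

*Proof. Step 1: Reduction to a ball.* The function $\mathcal P(\cdot,u)$ is convex and continuous, so it has a continuous affine minorant. In particular, $V(u)$ is finite. If $g$ satisfies (10) at $v=0$, the upper bound in (4) gives

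$$\alpha\int_\Omega\rho\le\beta|\Omega|+\mathcal P(0,u)+V(u)+1.$$

By the lower bound in (4), $g$ then satisfies (10) whenever $\|v\|_U\ge R$, with $R$ independent of $g$. So it suffices to prove (10) on the weakly compact convex set $K=\{v\in C(u):\|v\|_U\le R\}$, which contains $0$.

*Step 2: Mixing.* Let $g_k$ be the integrands defining $F_u$. They are convex by Step 5 of the previous proof. Enumerate all pairs of an index and a rational matrix as $(k_j,\tau_j)$, and set

$$c_j(x)=\sup_\eta\big(\tau_j\cdot\eta-g_{k_j}(x,\eta)\big).$$

By (4), we have $c_j\in L^1$, and the conjugate of $g_k(x,\cdot)$ is finite and hence continuous. Therefore

$$f(x,\eta,\nabla u(x))=\sup_j\big(\tau_j\cdot\eta-c_j(x)\big).$$

Let $\Theta$ be the convex set of sequences $\theta=(\theta_j)$ of non-negative simple functions that sum to $1$ and have only finitely many non-zero members. Define

$$L(\theta,v)=\sum_j\int_\Omega\theta_j(\tau_j\cdot\nabla v-c_j)\,dx+\mathcal P(v,u).$$

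This function is affine in $\theta$, and convex and weakly lower semicontinuous in $v$. By monotone convergence, $\sup_\theta L(\theta,v)=\mathcal E(v,u)+\mathcal P(v,u)$. As $K$ is weakly compact, the minimax theorem [Fan53, Theorem 2] gives $\sup_\theta\min_KL=\min_K\sup_\theta L$. Hence some $\theta\in\Theta$ satisfies

$$L(\theta,\cdot)\ge-V(u)-\varepsilon/2\quad\text{on }K.$$

*Step 3: Purification.* Let $A$ be a level set of $\theta$ on which two weights $\theta_i=a$ and $\theta_j=b$ are positive. Since $m<d$, there is $\nu\neq0$ with $(\tau_i-\tau_j)\nu=0$. Let $s$ be the $1$-periodic function that equals $b$ on $[0,\frac a{a+b})$ and $-a$ on $[\frac a{a+b},1)$. It has mean zero.

On $A$, replace $(\theta_i,\theta_j)$ by $(a+s_l,b-s_l)$. At each point of $A$, one of the two new weights vanishes. The value $L(\theta,v)$ changes by

$$\int_As_l\,(\tau_i-\tau_j)\cdot\nabla v\,dx-\int_As_l\,(c_i-c_j)\,dx.$$

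By Lemma 7(ii), this tends to zero uniformly on $K$ as $l\to\infty$.

The operation splits $A$ into two sets, each with fewer positive weights. After finitely many repetitions, with a total loss of at most $\varepsilon/2$, we reach $\theta_j=1_{A_j}$ for a finite partition $(A_j)$ of $\Omega$. By Lemma 5(iii), $g=\sum_j1_{A_j}g_{k_j}$ belongs to $\mathcal G(u)$. Since $g(x,\eta)\ge\tau_j\cdot\eta-c_j(x)$ on $A_j$, inequality (10) holds on $K$. □

We can now prove the main result.

**Theorem 9** (Exactness)**.** *Let $(f_n)\subset\mathcal F(\alpha,\beta,\kappa)$, let $(\mathcal E_n)$ converge sharply to $\mathcal E$, and assume (A1) and (A2).*

*(i) Sequences of approximate equilibria are bounded, and their weak accumulation points are equilibria of $\mathcal E$.*

*(ii) Let $m<d$, and let the $f_n$ be block convex. Then $(V_n)$ Γ-converges to $V$ with respect to weak convergence in $U$. Moreover, every equilibrium of $\mathcal E$ is the weak limit of a sequence of approximate equilibria.*

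*Proof.* By uniqueness of sharp limits, every subsequence contains a further one to which the proof of Theorem 6 applies, with limit $\mathcal E$.

(i) Testing with $v=0$ gives

$$V_n(w)\ge\tfrac\alpha2\|w\|_U^p-\beta|\Omega|-c_0,\tag{11}$$

which implies boundedness.

Let $u^n\rightharpoonup u$ and $v\in C(u)$. Within a subsequence realizing $\liminf_nV_n(u^n)$, take $v^n$ as in (9). By Lemma 7(i) there are $\hat v^n\in C(u^n)$ with $\hat v^n-v^n\to0$ in $U$. By (F2), this replacement changes $\mathcal E_n(v^n,u^n)$ by $o(1)$. Hence $\liminf_nV_n(u^n)\ge-\mathcal E(v,u)-\mathcal P(v,u)$, and so

$$\liminf_nV_n(u^n)\ge V(u).\tag{12}$$

If $\operatorname{dist}(u^n,C(u^n))\to0$, the closedness of the graph gives $u\in C(u)$. This proves (i).

(ii) Fix $u\in U$ and $\varepsilon\in(0,1)$. Within an arbitrary subsequence, pass to one as in Lemma 8. Let the tame sequence $u^n\rightharpoonup u$ in $U$ generate an integrand $g$ satisfying (10). Choose $v^n\in C(u^n)$ attaining $V_n(u^n)$ up to $1/n$.

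The functional $\mathcal P$ is bounded on bounded sets and convex in the control. Thus $\mathcal P(v,u^n)\ge-M(1+\|v\|_U)$ for some $M$ independent of $n$. Comparing $v^n$ with $0$ and using (F1) shows that $(v^n)$ is bounded. Its weak accumulation points lie in $C(u)$, so Lemma 4(i) and (10) give

$$\limsup_nV_n(u^n)\le V(u)+\varepsilon.$$

If $u\in C(u)$, then Lemma 7(i) also gives $\operatorname{dist}(u^n,C(u^n))\to0$.

Put $\iota=1$ if $u\in C(u)$, and $\iota=0$ otherwise. Since $\varepsilon$ and the subsequence were arbitrary,

$$\inf_{w\in U}\Big(\|w-u\|_p+\big(V_n(w)-V(u)\big)_++\iota\operatorname{dist}(w,C(w))\Big)\to0$$

along the whole sequence. Almost minimizers are bounded by (11), so they converge weakly to $u$. Together with (12), this proves both assertions. □

In this range, sharp convergence is also necessary for the convergence of the value functions.

**Corollary 10.** *Let $m<d$, and let $(f_n)\subset\mathcal F(\alpha,\beta,\kappa)$ be block convex. Then $(\mathcal E_n)$ converges sharply if and only if, for every load $\ell\in U^*$, the value functions $V_n^\ell$ Γ-converge with respect to weak convergence.*

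*Proof.* One implication is Theorem 9. For the other, let $V^\ell$ denote the Γ-limits, and let $\mathcal E$ be the sharp limit of any subsequence. By Theorem 9, the conjugate of the continuous convex function $\mathcal E(\cdot,u)$ is $\ell\mapsto V^\ell(u)+\langle\ell,u\rangle$. So $\mathcal E$ does not depend on the subsequence, and condition (i) of Definition 3 follows as after (9).

For condition (ii), let $\ell$ be a subgradient of $\mathcal E(\cdot,u)$ at $v$. Choose $u^n\rightharpoonup u$ with $V_n^\ell(u^n)\to V^\ell(u)$. Then, for all $v^n\rightharpoonup v$,

$$\mathcal E_n(v^n,u^n)\ge\langle\ell,v^n-u^n\rangle-V_n^\ell(u^n)\to\langle\ell,v-u\rangle-V^\ell(u)=\mathcal E(v,u).\qquad\square$$

### 4.1 Application to Non-Monotone Systems

**Corollary 11.** *Let $m<d$, and let the maps $a_n$ satisfy (1) with common constants. There are a subsequence and a map $\mathbf A:\Omega\times\mathbb M\rightrightarrows\mathbb M$ with compact, convex, possibly empty values such that the following are equivalent for all $u\in U$ and $\ell\in U^*$.*

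*(i) There are $u^n\rightharpoonup u$ in $U$ with $-\operatorname{div}a_n(x,\nabla u^n)\to\ell$ in $U^*$.*

*(ii) There is $\sigma\in L^{p'}(\Omega;\mathbb M)$ with $\sigma(x)\in\mathbf A(x,\nabla u(x))$ a.e. and $-\operatorname{div}\sigma=\ell$.*

*Proof.* Apply Theorem 6 to the integrands (2), and let $f$ be the limit integrand. Put $\mathbf A(x,\xi)=\partial_\eta f(x,\xi,\xi)$ if $f(x,\xi,\xi)=0$, and $\mathbf A(x,\xi)=\emptyset$ otherwise.

By Theorem 9, statement (i) holds if and only if $\mathcal E(u,u)=0$ and $\ell$ is a subgradient of $\mathcal E(\cdot,u)$ at $u$. By (F3) and the subdifferential formula for continuous convex integral functionals, this is equivalent to (ii). □

### 4.2 Application to Periodic Homogenization

Let $W_k$ denote the space of $k\mathbb Z^d$-periodic functions in $W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb R^m)$.

**Corollary 12.** *Let $f_1$ satisfy (F1)–(F3) for $x\in\mathbb R^d$, be $\mathbb Z^d$-periodic in $x$ and be convex in $\eta$. Put $f_n(x,\eta,\xi)=f_1(nx,\eta,\xi)$. Then every sharp limit of a subsequence has the integrand*

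$$f_{\rm hom}(\eta,\xi)=\sup_{k\in\mathbb N}\ \sup_{\phi\in W_k}\ \inf_{\psi\in W_k}\ \frac1{k^d}\int_{(0,k)^d}f_1(y,\eta+\nabla\psi,\xi+\nabla\phi)\,dy .$$

*If $m<d$, the whole sequence converges sharply.*

*Proof.* By (8), we have to show $F_{\xi x}=f_{\rm hom}(\cdot,\xi)$. For $\phi\in W_k$, the tame sequence $\xi x+\phi(nx)/n$ generates the inner infimum. This is the classical cell formula for convex integrands [BD98, Chapter 14], applied to the truncations from the proof of Lemma 4. Hence $F_{\xi x}\ge f_{\rm hom}(\cdot,\xi)$.

Conversely, let $(u^n)$ generate $g\in\mathcal G(\xi x)$, and let $Q\Subset\Omega$ be a cube with sides parallel to the axes. By (3) and Lemma 5(ii), we may assume $u^n=\xi x$ outside $Q$ without changing $g$ on $Q$. Let $Q_n\supset Q$ be the smallest concentric cube whose side length lies in $\mathbb N/n$.

After rescaling, the $Q_n$-periodic extension of $u^n-\xi x$ is an admissible $\phi$. So there are $Q_n$-periodic functions $\psi^n$ of mean zero with

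$$\frac1{|Q_n|}\int_{Q_n}f_n(x,\eta+\nabla\psi^n,\nabla u^n)\,dx\le f_{\rm hom}(\eta,\xi)+\frac1n .$$

By (F1), a subsequence of $(\psi^n)$ converges weakly in $W$ to some $\psi$ with $\int_Q\nabla\psi=0$. Let $g^*$ be the conjugate of $g$ in $\eta$. Lemma 4(i) and Fenchel's inequality give, for every $\tau\in\mathbb M$,

$$\tau\cdot\eta-\frac1{|Q|}\int_Qg^*(x,\tau)\,dx\le\frac1{|Q|}\int_Qg(x,\eta+\nabla\psi)\,dx\le f_{\rm hom}(\eta,\xi).$$

Shrinking $Q$ to Lebesgue points and taking the supremum over rational $\tau$ yields $g(x,\eta)\le f_{\rm hom}(\eta,\xi)$.

If $m<d$, Theorem 9, (11) and the Urysohn property show that each sequence $(V_n^\ell)$ Γ-converges. Then Corollary 10 applies. □

### 4.3 Application to Nash Games: The Threshold

One family of games shows both sides of the threshold. Let $p=2$ and $2\le m\le d$, and read the player indices cyclically in $\{1,\dots,m\}$. With the standard basis $(e_i)$ of $\mathbb R^d$, put $e=(e_1+\dots+e_m)/m$. Then $e\cdot e=e\cdot e_i=1/m$ for $i\le m$.

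Choose $\varphi,h\in C^\infty(\mathbb R^d)$, constant outside a ball, such that

$$\varphi(se)=s^2-s\ \text{ for }s\in\{0,\pm1\},\qquad h\ge0,\qquad h^{-1}(0)=\{0,\pm e\}.$$

Let $\omega\Subset\Omega$ be a ball, and let $0\le\zeta\in C_c^\infty(\Omega)$ equal $1$ on $\omega$. Player $i$ chooses $u_i\in H_0^1(\Omega)$ at the cost

$$\mathcal J_i(u)=\int_\Omega\tfrac12|\nabla u_i|^2+\zeta\,b_i(\nabla u)\cdot\nabla u_i\,dx,\qquad b_i(\xi)=\varphi(\xi_{i+1})e_i+h(\xi_{i+1})e_{i+1}.\tag{13}$$

The integrands are smooth, and each is quadratic and uniformly convex in the player's own gradient. The game belongs to the class of Subsection 2.1. We take the constant sequence given by this game, together with the loads

$$\langle\ell_t,v\rangle=\sum_it_i\int_\omega\partial_iv_i\,dx,\qquad t\in\mathbb R^m.$$

Let $T$ be the set of all $t$ for which $0$ is a weak limit of approximate equilibria, and write $\mathbf 1=(1,\dots,1)$.

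**Theorem 13** (Sharpness of the threshold)**.** *For the game (13),*

$$T=\{\lambda\mathbf 1:0\le\lambda\le1\}\quad\text{if }m<d,\qquad\qquad T=\{0,\mathbf 1\}\quad\text{if }m=d.$$

*Consequently, for $p=2$ and every $m\ge d$ there is a smooth convex $m$-player game with the following property. There is no functional $U\times U\to\mathbb R\cup\{+\infty\}$ whose equilibria, for every load, are exactly the weak limits of approximate equilibria of the game.*

*Proof.* Each player solves a quadratic problem. Therefore $V(u)=\frac12\|\operatorname{div}\sigma\|_{U^*}^2$, where $\sigma$ has the rows

$$\sigma_i=\nabla u_i+\zeta\,b_i(\nabla u)-t_i1_\omega e_i .$$

*Step 1: The points $0$ and $\mathbf 1$ lie in $T$.* For $t=0$, the point $u=0$ is an equilibrium. For $t=\mathbf 1$, let $s$ be periodic with values $\pm1$ and mean zero, and put $s_n(x)=s(n\,e\cdot x)$. The field $s_ne$ is the gradient of a function tending uniformly to zero. By (3), there are $u^n\rightharpoonup0$ in $U$ with $\nabla u_i^n=1_\omega s_ne+o(1)$ in $L^2$ for all $i$. Then

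$$\sigma_i^n=1_\omega s_n(e-e_i)+o(1)\quad\text{in }L^2.$$

Since $(e-e_i)\cdot e=0$, Lemma 7(ii) gives $V(u^n)\to0$.

*Step 2: Reduction to three values.* Let $t\in T$, and let $u^n\rightharpoonup0$ satisfy $\operatorname{div}\sigma^n\to0$ in $U^*$. Along a subsequence, $\varphi(\nabla u^n_{i+1})$ and $h(\nabla u^n_{i+1})$ have weak\* limits $\bar\varphi_i$ and $\bar h_i\ge0$. The weak limit of $\sigma_i^n$ is

$$(\zeta\bar\varphi_i-t_i1_\omega)e_i+\zeta\bar h_ie_{i+1}.$$

This field is divergence free and has compact support, so its integral vanishes. Hence $\zeta\bar h_i=0$. The remaining component is then independent of $x_i$ and has compact support, so it vanishes as well. Thus $\bar\varphi_i=t_i$ and $\bar h_i=0$ on $\omega$.

It follows that $\nabla u_i^n-s_i^ne\to0$ in measure on $\omega$, for suitable measurable functions $s_i^n$ with values in $\{0,\pm1\}$.

This convergence also holds in $L^2(\omega)$. Indeed, $\Delta u_i^n$ is the divergence of a uniformly bounded field plus a term tending to zero in $H^{-1}$. By interior $L^4$-estimates, $\nabla u_i^n$ is the sum of a bounded sequence in $L^4(\omega)$ and a null sequence in $L^2$. So $|\nabla u_i^n|^2$ is equi-integrable on $\omega$. In $L^2(\omega)$ we obtain

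$$\sigma_i^n=s_i^ne+\big((s_{i+1}^n)^2-s_{i+1}^n-t_i\big)e_i+o(1),\qquad s_i^n\rightharpoonup0,\qquad(s_{i+1}^n)^2\rightharpoonup t_i .$$

*Step 3: All players oscillate together.* Let $0\le\psi\in C_c^\infty(\omega)$. Testing $\operatorname{div}\sigma_i^n$ with $\psi u_{i+1}^n$ gives $\int\psi\,\sigma_i^n\cdot\nabla u_{i+1}^n\to0$. Since $s^3=s$ on $\{0,\pm1\}$, we have in $L^1(\omega)$

$$m\,\sigma_i^n\cdot\nabla u_{i+1}^n=s_i^ns_{i+1}^n-(s_{i+1}^n)^2+(1-t_i)s_{i+1}^n+o(1).$$

Summing over $i$ gives $\int\psi\sum_i(s_i^n-s_{i+1}^n)^2\to0$. Hence all $s_i^n$ agree with $s^n:=s_1^n$ up to $o(1)$ in $L^2(\omega)$. In particular, $t=\lambda\mathbf 1$ with $\lambda\in[0,1]$.

*Step 4: The case $m<d$.* For any functional, the loads under which a given point is an equilibrium are described by affine inequalities. They therefore form a convex set. This holds both for Definition 2 and for the definition of [HS21].

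The constant sequence converges sharply by Theorem 6. If $m<d$, Theorem 9 shows that $T$ is convex. By Steps 1 and 3, it is the whole segment.

*Step 5: The case $m=d$.* In $L^2(\omega)$ we now have

$$\operatorname{div}u^n=s^n+o(1),\qquad\sigma_i^n=\nabla u_i^n+\big((s^n)^2-s^n-\lambda\big)e_i+o(1).$$

Since $i$ runs through all $d$ directions,

$$\sum_i\partial_i\operatorname{div}\sigma_i^n=\Delta\big((s^n)^2-\lambda\big)+o(1)\quad\text{in }H^{-2}(\omega).$$

The left-hand side tends to zero, and $(s^n)^2-\lambda\rightharpoonup0$ in $L^2(\omega)$. For $\omega'\Subset\omega$, the interior estimate

$$\|w\|_{L^2(\omega')}\le c_{\omega'}\big(\|\Delta w\|_{H^{-2}(\omega)}+\|w\|_{H^{-1}(\omega)}\big)$$

shows that $(s^n)^2\to\lambda$ strongly in $L^2(\omega')$. As $(s^n)^2\in\{0,1\}$, we conclude that $\lambda\in\{0,1\}$.

Thus $T$ is not convex, and the first observation in Step 4 proves the last assertion for $m=d$. For $m>d$, add players with the costs $\frac12\int_\Omega|\nabla u_i|^2\,dx$ and zero loads. □

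## 5 Conclusion

Under the bounds of Definition 1, equilibrium problems of integral type are compact under sharp Γ-convergence, without any monotonicity. For block convex problems with $m<d$, the limit has exactly the limits of approximate equilibria as its equilibria, also under obstacle constraints. For $m\ge d$ and $p=2$, the limit behaviour of a smooth convex game need not be an equilibrium problem at all. An exact theory in that range has to keep more information, such as the sets $\mathcal G(u)$.

We have not addressed the existence of equilibria. In the setting of Theorem 9(ii), the limit has an equilibrium if and only if approximate equilibria exist. Whether every unconstrained convex game of the type in Subsection 2.1 has approximate equilibria is left open.
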